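# Odd Dither Resonances and the Hessian Uncertainty Tolerated by Classical Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** For static quadratic maps with $n\ge2$ inputs, we study gradient-based extremum seeking (ES) with sine dithers and no filters. Let $\varepsilon^*$ be the largest bound such that every dither period $\varepsilon<\varepsilon^*$ keeps the estimation error in a prescribed ball. We let the lower bound $H_m$ on the uncertain Hessian tend to zero, with all other data fixed. The time-delay approach of Yang and Fridman certifies periods of order $H_m$. We show that the possible improvement depends on the smallest odd length $g$ of an integer relation among the dither frequencies. In continuous time, $\varepsilon^*$ stays bounded away from zero if and only if all frequencies are odd multiples of one frequency. Otherwise $cH_m^{1/p}\le\varepsilon^*\le CH_m^{1/(g-2)}$, where $p$ is the smallest odd integer not less than $(g-3)/2$. The order $H_m^{1/p}$ is exact for all gains if $g\le5$, and for generic gains if $g\ge7$. In discrete time, every such dither with a period of fewer than $4n$ samples has a step-size bound of exact order $H_m$, whereas $4n$ samples allow a step size independent of $H_m$.

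**Index Terms:** Extremum seeking, averaging, uncertain Hessian, resonance, lower bounds.

## I. Introduction

ES optimizes an unknown map by perturbing its input and correlating the output with the perturbation. Its stability was established by averaging in continuous time in [1], in discrete time in [2], and semi-globally in [3]. These results hold for sufficiently small parameters.

Computable bounds were obtained by the time-delay approach to averaging [4], [5]. Yang and Fridman [6] extended this approach to quadratic maps with any number of inputs, in both time domains. One of their main aims was to allow a large uncertainty in the Hessian $H$ without making the dither period $\varepsilon$ too small. For $H_mI\le H\le H_MI$, their conditions require $\varepsilon=O(H_m)$ and give an ultimate bound $O(\varepsilon/H_m)$. The recent analysis of classical discrete-time ES in [7, Remark 6] gives the same orders. These conditions are only sufficient, so they do not tell whether the factor $H_m$ comes from the algorithm or from the analysis.

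The answer depends on the ratios of the dither frequencies, which do not enter the continuous-time conditions of [6]. Several earlier results concern this choice. Short frequency relations are excluded in [8], [9] to separate the demodulated signals. Higher-order averaging is used in [10] to exhibit a coupling between sine and cosine channels. For one input and an even map, Karafyllis and Krstic [11, Proposition 1] construct an unbiased periodic solution by half-period symmetry. In system identification, odd multisines are a standard way to separate even nonlinear distortions [12]. To our knowledge, the dependence of the admissible period on the conditioning of $H$ has not been determined.

In this paper we bound this dependence from both sides, for $n\ge2$ inputs, sine dithers and no filters. Let $g$ be the smallest odd number of dither frequencies, taken with signs and repetitions, whose sum is zero.

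First, we give explicit inequalities that certify periods of order $H_m^{1/p}$, where $p$ grows like $g/2$. If no such sum exists, the inequalities do not contain $H_m$.

Second, for every dither with finite $g$ we construct maps on which the continuous-time algorithm drifts along a nearly flat direction. They show that the exponent $1/p$ is optimal for all gains when $g\le5$, and for generic gains otherwise. Thus the orders in [6] cannot be improved for the frequencies $(\omega,2\omega)$ simulated there, while the dependence on $H_m$ disappears for $(\omega,3\omega)$.

Third, we find the exact cost of removing this dependence. The highest harmonic must be at least $2n-1$ in continuous time, and the dither period must be at least $4n$ samples in discrete time. Both values are attained.

Sections II and III treat continuous-time and discrete-time ES, each with results followed by examples. Section IV concludes, and the proofs of the theorems are in the Appendix.

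**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\|\cdot\|_\infty$ the supremum norm of a function. The imaginary unit is $\mathrm i$, the coordinate vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. The positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\varepsilon$ or $H_m$. We write $X\asymp Y$ for $cY\le X\le CY$.

## II. Continuous-Time ES

### A. Bounds on the Admissible Dither Period

Let $n\ge2$ and consider the map
$$y=Q^*+\tfrac12(\theta-\theta^*)^{\mathrm T}H(\theta-\theta^*)\tag{1}$$
with the algorithm
$$\theta=\hat\theta+S(t),\qquad \dot{\hat\theta}=KM(t)y,\qquad S_i=a_i\sin\frac{2\pi l_it}{\varepsilon},\qquad M_i=\frac2{a_i}\sin\frac{2\pi l_it}{\varepsilon}.\tag{2}$$
Here $a_i>0$, $K=\operatorname{diag}\{k_1,\dots,k_n\}$ with $k_i<0$, and the harmonics $l_i$ are distinct positive integers. Put $\tilde\theta=\hat\theta-\theta^*$, $k_m=\min|k_i|$ and $k_M=\max|k_i|$. We assume:

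**A1** $|\tilde\theta(0)|\le\sigma_0$.

**A2** $|Q^*|\le Q_M$, where $Q_M>0$.

**A3** $H=H^{\mathrm T}$ and $H_mI\le H\le H_MI$, where $H_m>0$.

Assumption A3 is the uncertainty model of [6] with nominal Hessian $\frac12(H_m+H_M)I$. Fix $\sigma>\sigma_0\sqrt{k_M/k_m}$.

We call $\varepsilon$ *admissible* if, under A1–A3, every solution exists and satisfies $|\tilde\theta(t)|<\sigma$ for all $t\ge0$. Let $\varepsilon^*$ be the supremum of those $\bar\varepsilon$ for which every $\varepsilon\in(0,\bar\varepsilon]$ is admissible. For admissible $\varepsilon$, the ultimate bound $\mathrm{UB}$ is the supremum of $\limsup_{t\to\infty}|\tilde\theta(t)|$ under A1–A3. Thus $\varepsilon^*$ and $\mathrm{UB}$ are properties of the system and do not depend on a method of analysis.

A *relation* is a vector $N\in\mathbf Z^n$ with $\sum N_il_i=0$, and its *length* is $\sum|N_i|$. Let $g$ be the smallest odd length of a relation, with $g=\infty$ if there is none. For finite $g$, put
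$$r=\frac{g-1}2,\qquad p=\text{the smallest odd integer}\ \ge r-1.\tag{3}$$
So $p=1$ for $g=3,5$, then $p=3$ for $g=7,9$, and so on.

We have $g=\infty$ if and only if all the numbers $l_i/\gcd(l_1,\dots,l_n)$ are odd. To see this, divide by the gcd. If all $l_i$ are odd, every relation has even length. If $l_i$ is even and $l_j$ is odd, then $l_je_i-l_ie_j$ is a relation of odd length. For two coprime harmonics of opposite parity, $g=l_1+l_2$, so every odd $p\ge1$ occurs.

To normalize the system, let
$$D=-K,\quad x=D^{-1/2}\tilde\theta,\quad A=D^{1/2}HD^{1/2},\quad b_i=\frac{a_i}{\sqrt{|k_i|}},\quad \tau=\frac t\varepsilon,\quad h=\varepsilon .$$
With a prime denoting $d/d\tau$, the error satisfies
$$x'=-h\,m\,y_x,\qquad y_x=Q^*+\tfrac12(s+x)^{\mathrm T}A(s+x),\tag{4}$$
where $s_i=b_i\sin2\pi l_i\tau$ and $m_i=(2/b_i)\sin2\pi l_i\tau$. Write $\langle\cdot\rangle$ for the mean over one period. Then
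$$\langle m\rangle=0,\qquad\langle ms^{\mathrm T}\rangle=I,\qquad\langle m\,s^{\mathrm T}As\rangle=0.\tag{5}$$

In [6], the error is compared with the averaged system, and all $O(\varepsilon)$ terms are treated as disturbances. We compare it with a periodic function that absorbs the oscillations to all orders, following the classical Lyapunov–Schmidt construction (see [13]). For a 1-periodic function $f$, let
$$Jf(\tau)=\int_0^1\left(\tfrac12-\varsigma\right)f(\tau-\varsigma)\,d\varsigma .$$
This is the zero-mean primitive of $f-\langle f\rangle$, and $\|Jf\|_\infty\le\frac14\|f\|_\infty$. Given $\bar x\in\mathbf R^n$, we seek a periodic $\varphi$ and a vector $v$ such that
$$\varphi=\bar x-hJ(my_\varphi),\qquad v=\langle my_\varphi\rangle .\tag{6}$$
Then $\varphi'=-h(my_\varphi-v)$. For $\bar x=0$, the vector $v$ is the false gradient that the algorithm measures while oscillating around the optimizer. It is the only term that our estimates divide by $H_m$.

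Define
$$\begin{gathered}\delta=k_mH_m,\qquad\Lambda=k_MH_M,\qquad R_0=\frac{\sigma_0}{\sqrt{k_m}},\qquad R=\frac{\sigma}{\sqrt{k_M}},\\ \bar s=\Big(\sum b_i^2\Big)^{1/2},\qquad\bar m=\Big(\sum4/b_i^2\Big)^{1/2},\\ \Delta=\bar m\Big[Q_M+\frac\Lambda2(\bar s+R)^2\Big],\qquad\Gamma=\frac{\bar m\Delta}2+\Lambda\bar m^2(\bar s+R)^2 .\end{gathered}\tag{7}$$
Note that $\delta I\le A\le\Lambda I$ and $R_0<R$. Among these constants, only $\delta$ depends on $H_m$.

**Theorem 1.** *Let A1–A3 hold, and put*
$$U(h)=2h\Delta+\frac{6\Delta}{\delta}\Big(\frac{h\Delta}{2R}\Big)^p,$$
*where the second term is omitted if $g=\infty$. Suppose that $h=\varepsilon$ satisfies*
$$4\sqrt n\,h\Gamma\le1,\qquad(1+4\sqrt n\,h\Gamma)R_0+U(h)<R.\tag{8}$$
*Then $\varepsilon$ is admissible, and for all $\tau=t/\varepsilon\ge0$,*
$$|\tilde\theta|\le\sqrt{k_M}\Big[(1+4\sqrt n\,h\Gamma)\Big(1-\frac{h\delta}2\Big)^{\lfloor\tau\rfloor}R_0+U(h)\Big].\tag{9}$$

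*Proof.* See Appendix A1. ∎

The next theorem limits any further improvement.

**Theorem 2.** *Consider (1), (2) under A1–A3, with $n\ge2$ and $g<\infty$. Let $q$ be given by any one of the following cases:*

*(a) $q=g-2$, with arbitrary gains and amplitudes;*

*(b) $q=p=1$, with $g\le5$ and arbitrary gains and amplitudes;*

*(c) $q=p$, with $(b_1^2,\dots,b_n^2)$ outside the zero set of a nonzero polynomial that depends only on the harmonics.*

*Then there are $c,C,\varepsilon_1>0$, independent of $H_m\in(0,H_M/2]$, such that every admissible $\varepsilon\le\varepsilon_1$ satisfies*
$$\mathrm{UB}\ge c\Big(\varepsilon+\frac{\varepsilon^q}{H_m}\Big),\qquad\varepsilon\le CH_m^{1/q}.\tag{10}$$

*Proof.* See Appendix A2. ∎

The first term in (10) is present for every dither. If $Q^*=Q_M$, then $y\ge Q_M$. Integrating the first component of (2) over a half-period of its sine gives, for every admissible $\varepsilon$,
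$$\mathrm{UB}\ge\frac{|k_1|Q_M}{\pi a_1l_1}\,\varepsilon .\tag{11}$$

**Corollary 1.** *Let $n\ge2$, and let $H_m\to0$ with all other data fixed.*

*(i) $\varepsilon^*$ stays bounded away from zero if and only if all $l_i/\gcd(l_1,\dots,l_n)$ are odd. In that case $\varepsilon^*\asymp1$, and $\mathrm{UB}\asymp\varepsilon$ for $\varepsilon\le c$.*

*(ii) Otherwise $cH_m^{1/p}\le\varepsilon^*\le CH_m^{1/(g-2)}$. In cases (b) and (c) of Theorem 2,*
$$\varepsilon^*\asymp H_m^{1/p},\qquad\mathrm{UB}\asymp\varepsilon+\frac{\varepsilon^p}{H_m}\quad\text{for }\varepsilon\le cH_m^{1/p}.$$

*(iii) If $\max l_i\le2n-2$, then $\varepsilon^*\asymp H_m$. The choice $l_i=2i-1$ gives $\varepsilon^*\asymp1$.*

*Proof.* Parts (i) and (ii) follow from Theorems 1 and 2, from (11), and from $\mathrm{UB}\le\sigma$. For (iii), let $l_n\le2n-2$ be the largest harmonic. The sets $\{l_i\}_{i<n}$ and $\{l_n-l_i\}_{i<n}$ each have $n-1$ elements and lie in $\{1,\dots,2n-3\}$. They therefore intersect, and $g=3$. ∎

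**Remark 1.** The orders $\varepsilon^*\asymp H_m$ and $\mathrm{UB}\asymp\varepsilon/H_m$ certified in [6] are optimal exactly when $g\le5$. Excluding the relations $l_i+l_j=l_k$ is not enough to improve them: the harmonics $(2,3)$ have no such relation, but $g=5$. Relations of even length do not enter the bounds.

**Remark 2.** Theorem 1 is designed for large Hessian uncertainty. It guarantees the decay rate $\delta/2$, against $\delta$ in [6], and for well-conditioned maps the conditions of [6] can allow a longer period.

### B. Examples

*1) Certified periods.* Take the two-input tuning of [6], namely $k_i=-0.01$, $a_i=0.2$, $\sigma_0=\sqrt2$ and $\sigma=2\sqrt2$. Let $Q_M=1$ and $H_M=2$. Then $\Delta=10.68\sqrt2$ and $\Gamma=49.4$, so (8) holds if
$$281.6\,\varepsilon+640.8\,(0.267\,\varepsilon)^p/H_m<1,$$
with the second term omitted for $g=\infty$. The conditions of [6, Theorem 1] reduce to $1.068\,\varepsilon\,(2+45/H_m)<1$. Table I lists periods that satisfy these inequalities.

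**Table I. Certified dither periods**

| $H_m$ | $2$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ |
|---|---|---|---|---|---|
| [6], any harmonics | $3.8\cdot10^{-2}$ | $2.0\cdot10^{-4}$ | $2.0\cdot10^{-6}$ | $2.0\cdot10^{-8}$ | $2.0\cdot10^{-10}$ |
| Theorem 1, $l=(3,4)$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $2.6\cdot10^{-3}$ | $8.5\cdot10^{-4}$ |
| Theorem 1, $l=(1,3)$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $3.5\cdot10^{-3}$ |

*2) A map attaining the order of [6].* Let $l=(1,2)$, $\omega=2\pi/\varepsilon$ and $H=\operatorname{diag}\{H_M,H_m\}$. Up to $O(\varepsilon^2+\varepsilon H_m)$, the first component of $D^{1/2}\varphi$ for $\bar x=0$ is
$$\frac{2|k_1|}{a_1\omega}\Big[\Big(Q^*+\frac{3H_Ma_1^2}8\Big)\cos\omega t-\frac{H_Ma_1^2}{24}\cos3\omega t\Big].$$
The map multiplies this oscillation by $H_Ma_1\sin\omega t$. The product contains $\sin2\omega t$, which the second channel reads as a gradient. By Lemma 3 below, for any solution that stays in the ball of radius $\sigma$, every limit point $\bar\theta_2$ of the time averages of $\tilde\theta_2$ satisfies
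$$H_m\bar\theta_2=-\frac{\varepsilon|k_1|H_M}{2\pi a_2}\Big(Q^*+\frac{5H_Ma_1^2}{12}\Big)+O(\varepsilon^2+\varepsilon H_m).$$
This bias of order $\varepsilon/H_m$ is present even when $Q^*=0$.

## III. Discrete-Time ES

### A. Bounds on the Admissible Step Size

For the map (1), consider
$$\theta(k)=\hat\theta(k)+S(k),\qquad\hat\theta(k+1)=\hat\theta(k)+\varepsilon KM(k)y(k),\tag{12}$$
where $S_i(k)=a_i\sin\omega_ik$, $M_i(k)=(2/a_i)\sin\omega_ik$ and $\omega_i=2\pi\alpha_i/T$. The period $T$ is an integer, and the $\alpha_i$ are distinct integers with $0<\alpha_i<T/2$.

Admissibility of the step size $\varepsilon$, the bound $\varepsilon^*$ and $\mathrm{UB}$ are defined as before. Because of aliasing, a relation now means $\sum N_i\alpha_i\equiv0\pmod T$, and $g$ is again the smallest odd length of a relation.

**Theorem 3.** *Consider (1), (12) under A1–A3, with $n\ge2$.*

*(i) Theorem 1 holds with $h=\varepsilon T$, $\tau=k/T$, and $p$ replaced by $\max\{1,(g-3)/2\}$. In particular, if $g=\infty$, its conditions and its ultimate bound do not depend on $H_m$.*

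*(ii) If $g=3$, the conclusion of Theorem 2 holds with $q=1$ for all gains and amplitudes. Hence $\varepsilon^*\asymp H_m$ as $H_m\to0$.*

*Proof.* See Appendix A3. ∎

**Corollary 2.** *Let $n\ge2$ and $H_m\to0$. If $T<4n$, then $\varepsilon^*\asymp H_m$ for every choice of the $\alpha_i$. If $T=4n$ and $\alpha_i=2i-1$, then $\varepsilon^*$ stays bounded away from zero.*

*Proof.* The set $X=\{\pm\alpha_i\}$ has $2n$ elements modulo $T$. If $T<4n$, then $X$ meets $X+\alpha_1$, so $g=3$. If $T$ is even and all $\alpha_i$ are odd, every relation has even length. ∎

**Remark 3.** It is observed in [6] that rescaling the gain does not improve the certified decay per step, $\delta\varepsilon^*$. For $T<4n$, Corollary 2 shows that its order $H_m^2$ is exact. This includes the dither with $T=2n+1$ used in [7, Remark 6]. With $T=4n$ and odd harmonics, (9) gives a decay per step of order $H_m$.

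### B. Example

Keep the data of Table I. For $T=5,6,7$, every pair of harmonics gives $\varepsilon^*\asymp H_m$. For $T=8$ and $\alpha=(1,3)$, Theorem 3 shows that every $\varepsilon\le4.3\cdot10^{-4}$ is admissible for all $H_m\in(0,2]$. For the same dither, [6, Theorem 2] requires $\varepsilon<3\cdot10^{-3}H_m$.

## IV. Conclusion

For classical ES on quadratic maps, the loss of admissible dither periods under poor conditioning is caused by frequency relations of odd length. In continuous time, the orders given by the time-delay approach are optimal when $g\le5$. They improve by a power when $7\le g<\infty$, and the dependence on $H_m$ disappears exactly for odd harmonics.

Two cases are not settled. In continuous time with $g\ge7$, on an algebraic set of exceptional gains, we only place $\varepsilon^*$ between the orders $H_m^{1/p}$ and $H_m^{1/(g-2)}$. In discrete time with $5\le g<\infty$, we prove only the sufficient condition.

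## Appendix

### A1: Proof of Theorem 1

**Lemma 1.** *Let $\bar x=0$ and $|h|<2R/\Delta$. Then (6) has a unique solution with $\|\varphi\|_\infty\le R$, and $\|\varphi\|_\infty\le|h|\Delta/4$. If $g=\infty$, then $v=0$. Otherwise $|v|\le\Delta\big(|h|\Delta/(2R)\big)^p$.*

*Proof.* Allow $h$ and $\varphi$ to be complex. On the ball $\|\varphi\|_\infty\le R$ of continuous periodic functions we have $|my_\varphi|\le\Delta$. Hence $\varphi\mapsto-hJ(my_\varphi)$ maps this ball into the ball of radius $|h|\Delta/4$. Its Lipschitz constant is at most
$$\tfrac14|h|\,\bar m\Lambda(\bar s+R)\le\frac R{\bar s+R}<1 .$$
The fixed point is a uniform limit of polynomials in $h$. So $v$ is holomorphic in $h$, is real for real $h$, and satisfies $|v|\le\Delta$.

The Taylor coefficients in $h$ of $\psi=s+\varphi$, $y_\varphi$ and $v$ are polynomials in $Q^*$ and the entries of $A$. Let $\psi^{(j)}$, $y^{(j)}$ and $v^{(j)}=\langle my^{(j)}\rangle$ collect the terms of degree $j$ in $A$. Then
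$$\begin{gathered}y^{(0)}=Q^*,\qquad\psi^{(0)}=s-hQ^*Jm,\\ y^{(j+1)}=\tfrac12\sum_{i=0}^j(\psi^{(i)})^{\mathrm T}A\psi^{(j-i)},\qquad\psi^{(j+1)}=-hJ(my^{(j+1)}).\end{gathered}\tag{13}$$
By induction, $\psi^{(j)}$ and $y^{(j+1)}$ are polynomials in $h$ divisible by $h^j$. Since $J$ creates no new harmonics, each harmonic of $y^{(j)}$ is a sum of $2j$ numbers $\pm l_i$, and each harmonic of $\psi^{(j)}$ is a sum of $2j+1$ such numbers.

Therefore $v^{(j)}\ne0$ requires $2j+1$ numbers $\pm l_i$ with zero sum. Removing cancelling pairs leaves a relation of odd length at most $2j+1$. If $g=\infty$, it follows that $v=0$. Otherwise
$$v^{(j)}=0\quad(j<r),\qquad v=O(h^{r-1}).\tag{14}$$

The functions $m$ and $s$ are odd. Thus, if $\varphi(\tau)$ solves (6) for $h$, then $-\varphi(-\tau)$ solves it for $-h$, with $v$ replaced by $-v$. So $v$ is odd in $h$, and by (14) it vanishes to order at least $p$. The Schwarz lemma on the disc $|h|<2R/\Delta$ gives the bound. ∎

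**Lemma 2.** *Let $h>0$, $\mu=h\Gamma$ and $4\sqrt n\,\mu\le1$. Let $(\varphi,v)$ be a real solution of (6), for any $\bar x$, with $\|\varphi\|_\infty\le R$. Let $j$ be an integer, and let a solution of (4) satisfy $|x|\le R$ on $[j,j+1]$. Then $\xi_j=x(j)-\varphi(0)$ satisfies*
$$\xi_{j+1}=\xi_j-h(A\xi_j+v)+hE_j,\qquad|E_j|\le\mu(|A\xi_j|+|v|).\tag{15}$$

*Proof.* The difference $\xi=x-\varphi$ satisfies exactly
$$\xi'=-h(BA\xi+v),\qquad B=m\Big(s+\frac{x+\varphi}2\Big)^{\mathrm T}.$$
Here $\|B\|\le\bar B:=\bar m(\bar s+R)$, and $\bar B\ge\bar m\bar s\ge1$. On $[j,j+1]$ we have $|x(\tau)-x(j)|\le h\Delta(\tau-j)$ and $|\varphi-\bar x|\le h\Delta/4$. By (5), the mean of $B$ over this interval satisfies
$$\|\langle B\rangle-I\|\le h\bar m\Delta/2 .$$

Let $Z(\tau)$ be the maximum of $|\xi-\xi_j|$ on $[j,\tau]$. Then
$$Z(\tau)\le h(\tau-j)(\bar B|A\xi_j|+|v|)+h\bar B\Lambda Z(\tau).$$
Since $h\bar B\Lambda\le\mu\le\frac12$, we get $Z(\tau)\le2h(\tau-j)(\bar B|A\xi_j|+|v|)$. Integration over the period gives the identity in (15), with
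$$E_j=-(\langle B\rangle-I)A\xi_j-\langle BA(\xi-\xi_j)\rangle .$$
Therefore
$$|E_j|\le\tfrac12h\bar m\Delta|A\xi_j|+h\bar B\Lambda(\bar B|A\xi_j|+|v|)\le\mu(|A\xi_j|+|v|).\qquad∎$$

We now prove the theorem. Let $V_1(\xi)$ be the sum of the absolute values of the coordinates of $\xi$ in an orthonormal eigenbasis of $A$. This norm also underlies the path-length bound for gradient descent on quadratics that does not depend on conditioning (cf. [14]). Since $h\Lambda\le1$,
$$|\xi|\le V_1(\xi)\le\sqrt n|\xi|,\quad V_1(\xi-hA\xi)=V_1(\xi)-hV_1(A\xi),\quad V_1(A\xi)\ge\delta V_1(\xi).\tag{16}$$
The norm $V(\xi)=|\xi|+4\mu V_1(\xi)$ satisfies
$$|\xi|\le V(\xi)\le(1+4\sqrt n\mu)|\xi|\le2|\xi|.$$
Whenever (15) holds,
$$\begin{aligned}V(\xi_{j+1})&\le(1-h\delta)|\xi_j|+4\mu\big[V_1(\xi_j)-hV_1(A\xi_j)\big]+2h\mu|A\xi_j|+3h|v|\\&\le\Big(1-\frac{h\delta}2\Big)V(\xi_j)+3h|v| .\end{aligned}\tag{17}$$

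By (8) we have $2h\Delta<R$, so we may take $(\varphi,v)$ from Lemma 1. Suppose that $|x|\le R$ on $[0,j]$, which is true for $j=0$. Iterating (17) and using $|\varphi(0)|\le h\Delta/4$ gives
$$|x(j)|\le(1+4\sqrt n\mu)\Big(1-\frac{h\delta}2\Big)^jR_0+\frac34h\Delta+\frac{6|v|}\delta .$$
As long as $|x|\le R$, we have $|x'|\le h\Delta$. By (8) and Lemma 1, the solution cannot reach $|x|=R$ on $[j,j+1]$, and on this interval $|x|$ is bounded by the bracket in (9). Induction on $j$ and the inequality $|\tilde\theta|\le\sqrt{k_M}|x|$ complete the proof. ∎

### A2: Proof of Theorem 2

We first show that a bounded solution must balance $v$ on average. We then show that, for a suitable Hessian of rank one, $v$ has a component in its kernel. A small positive curvature on that kernel can balance this component only at a large distance from the optimizer.

**Lemma 3.** *Suppose that the hypotheses of Lemma 2 hold for all $j\ge0$. Then every limit point $\bar\xi$ of the averages $L^{-1}\sum_{j<L}\xi_j$ satisfies*
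$$|A\bar\xi+v|\le3\sqrt n\,h\Gamma|v| .$$

*Proof.* By (15) and (16),
$$V_1(\xi_{j+1})\le V_1(\xi_j)-\tfrac34h|A\xi_j|+\tfrac54h\sqrt n|v| .$$
Summing gives $\limsup_L L^{-1}\sum_{j<L}|A\xi_j|\le2\sqrt n|v|$. Now average (15) over $j<L$. Since $\xi_j$ is bounded, passing to the limit gives $|A\bar\xi+v|\le\mu(2\sqrt n+1)|v|$. ∎

**Lemma 4.** *In each case of Theorem 2, there are $Q^*\in[-Q_M,Q_M]$ and a unit vector $u$ such that, for $A=uu^{\mathrm T}$, the coefficient of $h^q$ in $v^{(r)}$ is not a multiple of $u$.*

*Proof.* **Step 1: a uniqueness property.** We claim the following.

(U) If $N,N'$ are relations of odd length with $N\equiv N'\pmod2$ and $\sum\max\{|N_i|,|N_i'|\}\le g+2$, then $N'=\pm N$.

Indeed, $(N+N')/2$ and $(N-N')/2$ are relations, and their lengths add up to $\sum\max\{|N_i|,|N_i'|\}$. Their sum is $N$, so exactly one of them has odd length, which is at least $g$. The other has length $0$ or $2$. Length $2$ is impossible because the $l_i$ are distinct and positive. This proves (U).

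**Step 2: a nonzero coefficient is not always parallel to $u$.** Let $A=uu^{\mathrm T}$ with $u\in\mathbf R^n$. Let $\chi(u)$ be the coefficient of a monomial $h^q(Q^*)^k$ in $v^{(r)}$. It is a homogeneous polynomial vector in $u$.

By (13), every term of $u_i\chi_i(u)$ comes from a product of $g$ exponentials $e^{\pm2\pi\mathrm il_j\tau}$ of total frequency zero, each carrying its factor $u_j$. Minimality of $g$ excludes cancelling pairs. So every monomial of $u_i\chi_i$ has the form $\prod_ju_j^{|N_j|}$ for a relation $N$ of length $g$.

Suppose that $\chi\not\equiv0$ and that $\chi(u)$ is always a multiple of $u$. The identities $u_1\chi_i=u_i\chi_1$, together with $n\ge2$, give $\chi=\Pi(u)u$ for a nonzero polynomial $\Pi$. Let $u^\kappa$ be a monomial of $\Pi$. Then there are relations $N,N'$ of length $g$ whose vectors of absolute values are $\kappa+2e_1$ and $\kappa+2e_2$. This contradicts (U).

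It therefore suffices to find $k$ with $\chi\not\equiv0$. Polynomial dependence on $Q^*$ and homogeneity in $u$ then allow us to choose $|Q^*|\le Q_M$ and $|u|=1$.

**Step 3: reduction to a Riccati equation.** Put $f=u^{\mathrm T}s$, $\beta=u^{\mathrm T}m$ and $z=u^{\mathrm T}(s+\varphi)$. For $\bar x=0$, (6) gives
$$z=f-hQ^*J\beta-\frac h2J(\beta z^2),\qquad u^{\mathrm T}v=\tfrac12\langle\beta z^2\rangle .\tag{18}$$
Fix a relation $N$ of length $g$, and let $d_i=|N_i|$. We compute the coefficient of $u^d=\prod u_i^{d_i}$ in $u^{\mathrm T}v^{(r)}$. Indices with $N_i=0$ play no role and are omitted.

By (U), only the relations $N$ and $-N$ contribute to this coefficient, and their contributions are complex conjugates. It is therefore twice the real part of the result of the substitution
$$\sin2\pi l_i\tau\ \longmapsto\ \frac{\operatorname{sgn}N_i}{2\mathrm i}\,e^{\mathrm i\nu_i\tau},\qquad\nu_i=2\pi l_i\operatorname{sgn}N_i .\tag{19}$$
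Define
$$W_i=-\frac{u_ie^{\mathrm i\nu_i\tau}}{b_i|\nu_i|},\qquad W=\sum W_i,\qquad\eta_i=\frac{\nu_ib_i^2}2,\qquad\rho_i=\mathrm i\eta_i-hQ^* .$$
Then $\beta$ becomes $W'$, and (18) becomes
$$z=\sum\rho_iW_i-\frac h2J(W'z^2).\tag{20}$$

Treat the $\rho_i$ as independent variables. We solve (20) in power series in the $W_i$, discarding all monomials that do not divide $W^d:=\prod W_i^{d_i}$. The monomial $W^d$ has frequency zero. Its nonconstant proper divisors have nonzero frequency. Otherwise $N$ would split into two shorter relations, one of them of odd length.

Differentiation multiplies a monomial by $\mathrm i$ times its frequency, and on these proper divisors $J$ divides by the same number. By induction on the degree, the part of $z$ of degree $2j+1<g$ is $(h/2)^j$ times a real homogeneous polynomial of degree $j+1$ in $\rho$. Hence the coefficient of $W^d$ in $W'z^2$ is
$$\mathrm i\,(h/2)^{r-1}P(\rho),$$
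where $P$ is a real homogeneous polynomial of degree $r+1$ that depends only on $N$ and the harmonics.

Let $\partial=\sum\partial/\partial\rho_i$. Up to a nonzero real factor independent of $h$ and $Q^*$, the coefficient of $u^d$ in $u^{\mathrm T}v^{(r)}$ equals
$$h^{r-1}\operatorname{Im}P(\mathrm i\eta-hQ^*\mathbf 1)=\sum_{\substack{0\le k\le r\\k\equiv r\ (\mathrm{mod}\ 2)}}\pm\,\frac{(\partial^kP)(\eta)}{k!}\,h^{r-1+k}(Q^*)^k .\tag{21}$$

**Step 4: nonvanishing.** To evaluate $P$, set $h=2$ in (20) and differentiate in $\tau$:
$$z'-\sum\rho_iW_i'+W'z^2=\mathrm iP(\rho)W^d .\tag{22}$$
At $\rho=\mathbf 1$, the solution is $z=\tanh W$, up to a multiple of $W^d$ that does not affect (22). This is because $(\tanh W)'=W'(1-\tanh^2W)$, and the recursion determines the coefficients of the proper divisors uniquely.

Let $\zeta$ be the derivative of $z$ with respect to $\rho$ at $\mathbf 1$ in the direction $\eta$. Differentiating (22) in this direction and multiplying by $\cosh^2W$ gives
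$$(\zeta\cosh^2W)'-\cosh^2W\sum\mathrm i\nu_i\eta_iW_i=\mathrm i\,\big(\eta^{\mathrm T}\nabla P(\mathbf 1)\big)W^d .$$
A derivative in $\tau$ has no $W^d$ term. The part of $\cosh^2W$ of degree $2r$ is $2^{2r-1}(\sum W_i)^{2r}/(2r)!$. Comparing the coefficients of $W^d$, we obtain
$$\eta^{\mathrm T}\nabla P(\mathbf 1)=-\frac{2^{2r-1}}{\prod d_i!}\sum d_i\nu_i\eta_i=-\frac{2^{2r-2}}{\prod d_i!}\sum d_i\nu_i^2b_i^2<0 .\tag{23}$$

By homogeneity, $(\partial^rP)(\eta)/r!=\eta^{\mathrm T}\nabla P(\mathbf 1)$. So the term $k=r$ of (21) never vanishes. Its order in $h$ is $2r-1=g-2$, which proves case (a).

Next take $k\in\{0,1\}$ with $k\equiv r\pmod2$, so that $r-1+k=p$. Since $\partial^rP\not\equiv0$, also $\partial^kP\not\equiv0$. Thus $(\partial^kP)(\eta)$ is a nonzero polynomial in the $b_i^2$. This proves case (c).

**Step 5: case (b).** For $g=3$, this is case (a). For $g=5$ and $Q^*=0$, (18) gives
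$$v^{(2)}=-\frac h2\langle m\,f\,J(\beta f^2)\rangle .$$
Choose $i$ with the largest $l_i$ among the indices with $N_i\ne0$. Consider the coefficient of $u^d$ in $u_iv_i^{(2)}$, again computed by (19).

Apart from $-h/2$, each term is a product of the common factor $\prod_j(\operatorname{sgn}N_j/(2\mathrm i))^{d_j}$, positive amplitude factors, and the factor $-1/(\mathrm i(\nu_i+\nu_j))$ produced by $J$. In the last factor, $j$ is the index taken from the outer $f$. By the choice of $i$, every $\nu_i+\nu_j$ has the sign of $\nu_i$. All terms are therefore real and have the same sign, so their sum is nonzero. ∎

We now prove the theorem. Fix $Q^*$ and $u$ from Lemma 4. For $(A,\bar x)$ in a bounded set and small $|h|$, the contraction argument of Lemma 1 gives a solution of (6) that is analytic in $(h,A,\bar x)$. By (5),
$$\varphi=\bar x+O(h),\qquad v(h,A,\bar x)=A\bar x+h\,\tilde v(h,A,\bar x),\tag{24}$$
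with $\tilde v$ analytic.

*A drift in the kernel.* The function
$$F(h,\lambda,\gamma)=\lambda^{-1}v(h,\lambda uu^{\mathrm T},\gamma u)$$
is analytic near the origin, because $v=0$ when $A=0$. At $\lambda=0$,
$$F(h,0,\gamma)=\tfrac12\big\langle m\,(\gamma+u^{\mathrm T}\psi^{(0)})^2\big\rangle=F(h,0,0)+\gamma u .$$
Here we used (5) and $\langle m(Jm)^{\mathrm T}\rangle=0$. Together with (14), this gives
$$F=\lambda^{r-1}v^{(r)}+\gamma u+O(\lambda^r)+O(\lambda\gamma),$$
where $v^{(r)}$ is evaluated at $A=uu^{\mathrm T}$. The two remainders are analytic functions divisible by $\lambda^r$ and $\lambda\gamma$, respectively.

By the implicit function theorem, the equation $u^{\mathrm T}F=0$ has an analytic solution
$$\gamma(h,\lambda)=-\lambda^{r-1}u^{\mathrm T}v^{(r)}+O(\lambda^r).$$
By (24), $\gamma(0,\lambda)=0$. The corresponding value $w=\lambda F$ of $v$ satisfies
$$u^{\mathrm T}w=0,\qquad w=\lambda^r(I-uu^{\mathrm T})v^{(r)}+O(\lambda^{r+1}).$$
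By Lemma 4, we can fix $\lambda\in(0,k_mH_M/2]$ so small that the coefficient of $h^q$ in $w$ is nonzero. Then $w$ vanishes to order at most $q$ at $h=0$, so
$$|w|\ge ch^q\quad\text{for all small }h>0.\tag{25}$$

*The map.* For $H_m\le H_M/2$, take
$$H=\lambda D^{-1/2}uu^{\mathrm T}D^{-1/2}+H_mI,\qquad\text{so that}\qquad A=\lambda uu^{\mathrm T}+H_mD .$$
This Hessian satisfies A3. Use (6) with $\bar x=\gamma(h,\lambda)u=O(h)$. By (24), $\varphi=O(h)$ and $v=w+O(hH_m)$.

If $\varepsilon=h$ is admissible, every solution under A1 satisfies $|x|\le\sigma/\sqrt{k_m}$. Apply Lemma 3 with this radius in place of $R$ in (7). For $h$ below a threshold independent of $H_m$, it gives $|A\bar\xi+v|\le|v|/2$. Taking the inner product with $w/|w|$ and using $u^{\mathrm T}w=0$, we get
$$k_MH_m|\bar\xi|\ge\tfrac12|w|-O(hH_m).$$
By (25) and $\varphi=O(h)$, it follows that
$$\mathrm{UB}\ge c\,\varepsilon^q/H_m-C\varepsilon .$$
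Adding a sufficiently large multiple of (11) gives the first inequality in (10). The second follows from $\mathrm{UB}\le\sigma$. ∎

### A3: Proof of Theorem 3

**(i)** Put $\tau=k/T$ and $h=\varepsilon T$. Interpret $x'$ as $T[x(\tau+1/T)-x(\tau)]$, and $\langle\cdot\rangle$ as the mean over the $T$ samples of a period. Then (12) becomes (4), and (5) holds. The zero-mean primitive is now
$$Jf(\tau)=\frac1{T^2}\sum_{j=1}^T\Big(\frac{T+1}2-j\Big)f\Big(\tau-\frac jT\Big).$$
Its norm is at most $\lfloor T^2/4\rfloor/T^2\le\frac14$, and it creates no new harmonics modulo $T$.

The proof of Lemma 1 therefore applies up to and including (14). The time-reversal argument does not apply, but (5) gives $v=0$ at $h=0$. So $v$ vanishes to order at least $\max\{1,r-1\}$, and it vanishes identically if $g=\infty$.

In Lemma 2, integrals become sums, and the mean of $\tau-j$ over the samples in $[j,j+1)$ is at most $\frac12$. Hence Lemmas 2 and 3 and the rest of Appendix A1 hold with the same constants.

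**(ii)** Take $\bar x=0$ and $A=uu^{\mathrm T}$. We have
$$hJ\sin\omega_jk=-\frac\varepsilon2\Big[\sin\omega_jk+\cot\frac{\omega_j}2\cos\omega_jk\Big].$$
Products of three sines have zero mean. So by (13), the coefficient $\chi(u)$ of $\varepsilon Q^*$ in $v$ has the components
$$\chi_i(u)=\frac2{b_i}\sum_{j,l}u_ju_l\,\frac{b_l}{b_j}\cot\frac{\omega_j}2\;\langle\sin\omega_ik\,\sin\omega_lk\,\cos\omega_jk\rangle .\tag{26}$$
All the cotangents are positive. We claim that $\chi(u)$ is not always a multiple of $u$.

Suppose first that $\alpha_i\equiv\pm(\alpha_j+\alpha_l)\pmod T$ for some $i\notin\{j,l\}$, where $j=l$ is allowed. Then $\alpha_i\not\equiv\pm(\alpha_j-\alpha_l)$, since otherwise $2\alpha_j\equiv0$ or $2\alpha_l\equiv0$. The means that contribute to the monomial $u_ju_l$ in (26) are thus all $\frac14$ or all $-\frac14$. Hence $\chi_i(u)\ne0$ for some $u$ with $u_i=0$.

If there is no such triple, then $g=3$ forces $\alpha_i=T/3$ for one index $i$, and $\pm3e_i$ are the only relations of length three. In this case $\chi(u)$ is a nonzero constant times $u_i^2e_i$. It is not a multiple of $u$ when $u=e_i+e_j$ with $j\ne i$. This proves the claim.

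The coefficient of $\varepsilon$ in $v$ is affine in $Q^*$, with slope $\chi(u)$. We can therefore fix $u$ with $|u|^2\le k_mH_M/2$, a unit vector $e\perp u$, and $Q^*$ with $|Q^*|\le Q_M$, so that this coefficient has a nonzero component $c_0$ along $e$.

For $A=uu^{\mathrm T}+H_mD$ with $H_m\le H_M/2$, assumption A3 holds, and (24) gives
$$|v|=O(\varepsilon),\qquad e^{\mathrm T}v=c_0\varepsilon+O(\varepsilon^2+\varepsilon H_m).$$
For small admissible $\varepsilon$, Lemma 3 with the radius $\sigma/\sqrt{k_m}$ gives
$$k_MH_m|\bar\xi|\ge|c_0|\varepsilon-O(\varepsilon^2+\varepsilon H_m).$$
Thus $\mathrm{UB}\ge c\varepsilon/H_m-C\varepsilon$.

Finally, for $Q^*=Q_M$, each step with $k\equiv1\pmod T$ changes $\tilde\theta_1$ by at least $2\varepsilon|k_1|Q_M\sin(\omega_1)/a_1$. So $\mathrm{UB}\ge c\varepsilon$ as well. Combining the two bounds gives (10) with $q=1$, and part (i) gives the matching lower bound on $\varepsilon^*$. ∎
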